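\documentclass[11pt]{article}
\usepackage[total={6.5in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\f}{\mathrm{f}}
\newcommand{\pr}{\mathrm{p}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\rmdo}{\mathrm{do}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\epsb}{\bm{\epsilon}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Mc}{\mathcal{M}}
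\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}

\title{Geometric Causal Models with Infinite Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many physical and social systems, the influence of a treatment weakens with distance but never reaches zero.
Geometric causal models (GCMs) use symmetry to learn causal effects from one realization of a dependent system.
\citet{WB} proved that consistent estimation is possible when interference is finite, the symmetry group is amenable, and the variables take finitely many values.
We remove all three conditions.
Given any rate of decay, however slow, we construct an estimator for all GCMs with compact alphabets whose interference fades at least that fast.
It is strongly consistent for every effect identified by do-calculus, uniformly over interventions, and it allows hidden confounders.
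It requires a positivity condition that follows from theirs when interference is finite.
The main ingredient is an identification result for causal mechanisms that have no densities.
We also show that the rate cannot be dispensed with: if interference is only known to fade, the back-door effect is still identified, but it has no consistent estimator.
\end{abstract}

\section{Introduction}

Smoke from a power plant thins as it travels, but there is no distance at which it stops.
A vaccine protects a person's contacts, and to a lesser degree the contacts of those contacts.
In such systems the outcome at each unit depends on the treatment of every other unit.
Usually we see the system only once.

\citet{WB} proposed \textit{geometric causal models} (GCMs) for learning from a single realization.
In a GCM, the causal mechanisms commute with a group of transformations of the units.
Their main result (their Proposition 7) is that effects identified by do-calculus can be estimated consistently.
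It assumes \textit{finite interference}: each unit is affected by a finite neighborhood, and the estimator is built from these neighborhoods.
It also assumes finite alphabets and a countable amenable group.
They name finite interference as a limitation, and suggest that decaying interference could be handled by adding parametric or semiparametric assumptions.

We show that decay alone is enough, with no restriction on the form of the mechanisms.
Our main result, \Cref{thm:estimate}, improves on theirs in four ways.
\begin{enumerate}
\item Interference may have infinite range. It need only fade at some prescribed rate, which may be arbitrarily slow, up to an unknown constant. On a lattice, one estimator covers all finite ranges and all polynomial and logarithmic rates.
\item The group need not be amenable or countable. This admits, for example, data on a regular tree.
\item The variables may take values in any compact metric space.
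\item Convergence is uniform over all hard interventions.
\end{enumerate}

We then examine what remains. If no rate is prescribed, every estimator fails on some model, even for a back-door effect on the integer line (\Cref{thm:norate}).
If positivity is assumed only for finite patterns, as in \citet{WB}, then exponentially decaying interference can destroy identification (\Cref{thm:nopos}).

\subsection{Related work}

\paragraph{Symmetry and causality.}
We take the model and the mixing condition from \citet{WB}, whose estimator rests on the ergodic theorem of \citet{Lindenstrauss}.
\citet{Rabel} develop another symmetry-based theory of identification. They set aside questions of observational support, and do not focus on estimation.

\paragraph{Decaying interference.}
\citet{Leung} introduced approximate neighborhood interference for randomized experiments, and \citet{LeungLoupos} treat observed confounders.
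Our measure of interference combines their idea with the resampling of noise used by \citet{Wu}.
We consider arbitrary causal graphs with hidden variables, and interventions on the whole domain.
\citet{Sherman} study hidden confounding in finite networks.

\paragraph{Identification beyond discrete variables.}
The graphical theory of identification is due to \citet{Tian}, \citet{Shpitser} and \citet{Huang}. We use the formulation of \citet{RERS}.
\citet{Gill} used continuity and support conditions to justify the g-formula for continuous variables.
\citet{Chen} gives a measure-theoretic identification algorithm, under absolute continuity conditions.
Those conditions fail in even simple GCMs (\Cref{sec:first}).

\paragraph{Consistency and its limits.}
For i.i.d.\ data, \citet{Tan} fit Lipschitz causal models to the empirical distribution and prove consistency by compactness.
Our fitting step follows the same principle, combined with the rule of choosing the first model class that fits \citep{Cover,Dembo}.
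\citet{Tan} also show that effects are discontinuous in the data distribution without a Lipschitz bound.
Our negative result excludes all estimators. It uses a diagonal argument of the kind found in \citet{Ornstein}, and marker words as in \citet{Hedlund}.

\section{A first look at infinite interference}\label{sec:first}

Take units on the integer line, $\Omega=\Zb$, with mechanisms that commute with shifts. Consider the graph
\begin{equation}\label{eqn:graph}
\ub\to\xb\to\ab\to\yb,\qquad \ub\to\yb,
\end{equation}
where $\ub$ is hidden and each variable is an infinite sequence. The back-door formula reads
\[
\pr(\yb;\rmdo(\ab_\star))=\int \pr(\yb\mid\ab_\star,\xb)\,\pr(\mathrm d\xb).
\]
Suppose the $x_\omega$ are fair bits, and $a_\omega$ copies $x_\omega$ with probability $2/3$.
The data satisfy $a_\omega=x_\omega$ at two thirds of the sites, while the formula integrates over pairs $(\ab_\star,\xb)$ that agree at half of the sites.
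So the formula evaluates a conditional distribution entirely on a null set, where the data do not define it.

Under finite interference this is harmless, because the problem reduces exactly to a finite window.
Under infinite interference no window suffices.
A wider treatment window reduces the error from interference, but it also conditions on a rarer event, which may be strongly confounded by distant covariates.

We therefore never evaluate an identification formula.
We show that two continuous models with the same observational distribution have the same effects, if one of them satisfies positivity (\Cref{sec:id}).
We then fit a continuous model to widely separated windows of the data, and intervene on the fit (\Cref{sec:est}).

\section{Background: Geometric Causal Models}

Let $\Omega$ be a countably infinite set of sites, and $\Gc$ a directed acyclic graph on a finite set $\Vc$, with observed vertices $\Vc_\obs$.
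Vertex $v$ carries a variable $\xb^v\in(\Xc^v)^\Omega$.
Each alphabet $\Xc^v$ is a compact metric space of diameter at most one, and finite alphabets have the discrete metric.
The hidden alphabets need only be known to lie in a countable list, such as the finite sets.

\begin{definition}[GCM; \citealp{WB}]
A GCM with group $\Gb$ generates $\xb^v=\f^v(\xb^{\pa(v)},\epsb^v)$ for $v\in\Vc$.
The noise variables $\epsb^v$ are independent, and each has i.i.d.\ entries and a $\Gb$-invariant distribution.
The mechanisms are measurable, and satisfy $\f^v(\phi(\xb),\phi(\epsb))=\phi(\f^v(\xb,\epsb))$ for $\phi\in\Gb$.
\end{definition}

An element $\phi$ is an \textit{index transform} if it acts on all variables and noise through one permutation of the sites, $\phi(\xb)_\omega=x_{\phi^{-1}(\omega)}$.
We keep the mixing condition of \citet{WB}, and assume nothing else about the group.

\begin{assumption}[Mixing]\label{asm:mix}
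There are index transforms $\phi_n\in\Gb$ such that, for each finite $S\subset\Omega$, $\phi_n(S)\cap S=\emptyset$ for all large $n$.
\end{assumption}

Fix nonempty finite sets $B_1\subseteq B_2\subseteq\cdots$ with union $\Omega$, and weights $w_\omega>0$ that sum to one.
The metric $d(\xb,\xb')=\sum_\omega w_\omega d(x_\omega,x'_\omega)$ induces the product topology. On tuples of variables we take the maximum.
Let $W$ be the associated $1$-Wasserstein distance, which metrizes weak convergence.

Write $K_v(\cdot\mid\xb)$ for the distribution of $\f^v(\xb,\epsb^v)$.
These kernels determine the observational distribution and all interventional distributions.
A \textit{continuous model} is any family of kernels on $\Gc$, with compact metric state spaces, such that each $\xb\mapsto K_v(\cdot\mid\xb)$ is continuous in $W$. It need not have any symmetry.

\section{Theory}

\subsection{Fading interference and positivity}

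Write $\xb\sim_k\xb'$ if all corresponding entries at sites in $B_k$ are at distance less than $1/k$.
For finite alphabets, this means that $\xb$ and $\xb'$ agree on $B_k$.
Let $\epsb^{(k)}$ equal $\epsb$ on $B_k$ and be independently resampled elsewhere.

\begin{definition}[Interference profile]
The interference profile of a GCM is
\[
\delta(k)=\max_{v\in\Vc}\ \sup_{\xb\sim_k\xb'}\ \Eb\, d\big(\f^v(\xb,\epsb^v),\,\f^v(\xb',\epsb^{v,(k)})\big).
\]
Interference \emph{fades} if $\delta(k)\to0$.
\end{definition}

\noindent A GCM with fading interference is a continuous model.
In the setting of \citet{WB}, alphabets are finite and $\f^v(\cdot)_\omega$ reads its parents and noise only on a finite set $D^v_\omega$.
Then $\delta(k)$ is at most the total weight of the sites $\omega$ with some $D^v_\omega\not\subseteq B_k$, which tends to zero.

We also need positivity. Call a configuration $\xb^\Vc$ \textit{feasible} if, for every $v$, the value $\xb^v$ lies in the support of $K_v(\cdot\mid\xb^{\pa(v)})$.

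\begin{assumption}[Positivity]\label{asm:pos}
There is a closed set of feasible configurations that contains an extension of every configuration of the observed variables.
\end{assumption}

\noindent This holds whenever every $K_v(\cdot\mid\xb)$ has full support. It requires no quantitative lower bound on any probability.
\citet{WB} assume \textit{pattern positivity}: every pattern of the observed variables on a finite set of sites has positive probability.
In their setting, this implies our condition.

\begin{proposition}\label{thm:pos}
Let the alphabets be finite and let pattern positivity hold.
Suppose that $\{\xb:K_v(x^v_I=\xi\mid\xb)>0\}$ is closed for every $v$, finite $I\subset\Omega$ and pattern $\xi$. This is automatic under finite interference.
Then \Cref{asm:pos} holds.
\end{proposition}
\noindent The proof is in \Cref{apx:pos}.

\subsection{Identification}\label{sec:id}

From here on, $\ab$ and $\yb$ may be any disjoint sets of observed variables.

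\begin{proposition}[Identification without densities]\label{thm:id}
Let $\Mc$ and $\Mc'$ be continuous models on $\Gc$ with the same observational distribution. Their hidden state spaces may differ.
Let $\Mc$ satisfy \Cref{asm:pos}.
If the effect of $\ab$ on $\yb$ is identified by do-calculus on $\Gc$, then
\[
\pr_{\Mc}(\yb;\rmdo(\ab_\star))=\pr_{\Mc'}(\yb;\rmdo(\ab_\star))\quad\text{for every }\ab_\star.
\]
\end{proposition}

\noindent The proof is in \Cref{apx:id}.
No positivity is required of $\Mc'$. This matters because $\Mc'$ will be a limit of fitted models.

The difficulty is that \Cref{asm:pos} does not give overlap conditional on the covariates.
For example, suppose each row of an array has a hidden bit, the covariates are noisy copies of that bit along the row, and the treatment of the row is the bit itself.
Every finite pattern is possible, yet the covariates determine the treatment almost surely.
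So we cannot compare the two models one covariate value at a time.
Instead we track the sign of their difference as we remove variables in reverse causal order (\Cref{lem:sign}).

\subsection{Estimation}\label{sec:est}

We observe one realization on growing windows.

\begin{assumption}[Windows]\label{asm:win}
The sets $A_1\subseteq A_2\subseteq\cdots\subset\Omega$ are finite, and each finite subset of $\Omega$ is mapped into some $A_n$ by an index transform in $\Gb$.
\end{assumption}

\noindent Any finite sets that increase to $\Omega$ qualify. They take the place of the windows that \citet{WB} derive from a F\o lner sequence. We can now state the main result.

\begin{proposition}[Consistent estimation under infinite interference]\label{thm:estimate}
Let \Cref{asm:mix,asm:win} hold, and let $r_k>0$ be any sequence with $r_k\to0$.
There are fitted continuous models $\hat\Mc_n$, each a measurable function of the data $x^{\Vc_\obs}_{A_n}$, with the following property.
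For every GCM that satisfies $\delta(k)=O(r_k)$ and \Cref{asm:pos}, and every effect identified by do-calculus,
\[
\sup_{\ab_\star}\ W\big(\pr_{\hat\Mc_n}(\yb;\rmdo(\ab_\star)),\ \pr(\yb;\rmdo(\ab_\star))\big)\xrightarrow{n\to\infty}0\quad\text{a.s.}
\]
\end{proposition}

\noindent The proof is in \Cref{apx:estimate}.
For finite alphabets, the indicator of $\{y_S=\tilde y_S\}$ is Lipschitz for each finite $S$.
So the result covers the estimand $\pr(y_S=\tilde y_S;\rmdo(\ab_\star))$ of \citet{WB}, and by \Cref{thm:pos} it covers every model in their Proposition 7.

Prescribing $r$ takes little knowledge.
Any countable family of rates $r^{(j)}$ is dominated, up to constants, by the single rate $r_k=\sum_j2^{-j}\min(1,r^{(j)}_k)$.
For a concrete case, take finite alphabets and shifts of $\Zb^d$, with $B_k=[-k,k]^d$ and $w_\omega\propto2^{-|\omega|}$.
If the influence of inputs beyond distance $t$ is $O(t^{-s})$ or $O((\log t)^{-s})$, then $\delta$ obeys the same bound.
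The choice $r_k=1/\log\log(k+3)$ thus handles every $s>0$ and every finite range at once.

The profile restricts dependence on the noise as well as on the parents. The first restriction can be dropped if we have an explicit bound for the second.

\begin{proposition}[Arbitrary noise dependence]\label{thm:noise}
Let \Cref{asm:mix} hold, let the finite sets $A_n$ increase to $\Omega$, and let the hidden alphabets be known.
Then \Cref{thm:estimate} remains true when $\delta(k)=O(r_k)$ is replaced by the condition
\[
W\big(K_v(\cdot\mid\xb),K_v(\cdot\mid\xb')\big)\le r_k\quad\text{for all $v$, all $k$ and all }\xb\sim_k\xb'.
\]
\end{proposition}
\noindent The proof is in \Cref{apx:noise}. Here a hidden root may be any equivariant function of its noise, however slowly its correlations decay.

\subsection{Necessity of the assumptions}

\paragraph{The rate.}
Identification needs only $\delta(k)\to0$, and estimation works at every rate. One might expect a single estimator to work whenever interference fades. There is none.

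\begin{proposition}[Identified but not estimable]\label{thm:norate}
Consider the graph in \Cref{eqn:graph}, with $\Omega=\Zb$, the group of shifts, $u_\omega\in\{0,1\}^2$ and binary observed variables.
Let $a_{\star\omega}=\Ib(\omega\ge-1)$ and $\theta=\pr(y_0=1;\rmdo(\ab_\star))$.
Let $q_n$ be estimators based on finite windows $A_n$.
Suppose $q_n\to\theta$ in probability for every GCM with finite interference and pattern positivity.
Then there is a GCM with fading interference that satisfies \Cref{asm:pos} and has
\[
\theta\le0.3,\qquad\limsup_{n\to\infty}\Prob(q_n>0.8)=1.
\]
\end{proposition}
\noindent The proof is in \Cref{apx:norate}.
In the model we construct, the treatment has no effect at all. Confounding from ever more distant sites makes it appear effective.

\paragraph{Positivity.}
Pattern positivity is no longer sufficient once interference is infinite.

\begin{proposition}\label{thm:nopos}
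With the graph, group and alphabets of \Cref{thm:norate}, there are two GCMs that have exponentially decaying interference and the same observational distribution.
They satisfy pattern positivity, but $\pr(y_0=1;\rmdo(\ab=\mathbf 1))$ is $0.1$ in one and exceeds $0.6$ in the other.
\end{proposition}
\noindent The proof is in \Cref{apx:nopos}.

\paragraph{Mixing.}
Suppose $\Gb$ consists of index transforms.
If all orbits are infinite, every finite set is moved off itself by some element \citep{Neumann}, so \Cref{asm:mix} holds.
Otherwise, let all entries be independent fair bits, except that $y_\omega\sim\mathrm{Bernoulli}(\theta)$ on one finite orbit.
The observational distributions for $\theta\in(0,1)$ are mutually absolutely continuous, so $\theta$ has no consistent estimator.
For such groups, \Cref{asm:mix} is therefore necessary as well as sufficient.

\section{Discussion}

We have shown that causal inference from one realization of a GCM requires neither finite interference nor an amenable group.
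Given positivity, fading interference is enough for identification, and any prescribed rate of fading is enough for estimation.
\Cref{thm:norate} shows that these two requirements really differ.

\paragraph{Limitations and assumptions}
Our estimator establishes what is statistically possible. It discards much of the data and searches an infinite class of models, and we prove no rate of convergence.
The graph and the group action are assumed known. The alphabets are compact, which excludes Gaussian fields.

\paragraph{Outlook}
The counterexample in \Cref{thm:norate} uses a covariate that shares a hidden cause with the outcome.
It remains open to characterize the graphs on which no rate is needed.
Another problem is to find the minimax error under a given rate of decay.

\appendix
\section{Proofs}

\subsection{Proof of \Cref{thm:pos}}\label{apx:pos}

A configuration is feasible exactly when, for every $v$ and finite $I$, the kernel $K_v(\cdot\mid\xb^{\pa(v)})$ gives positive probability to the pattern $x^v_I$.
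By hypothesis each of these conditions is closed, so the set of feasible configurations is compact. It has probability one.
Its projection to the observed variables is therefore closed and has probability one. By pattern positivity, the projection is the whole space.
Under finite interference, $K_v(x^v_I=\xi\mid\xb)$ depends on finitely many entries of $\xb$, so the hypothesis holds. \qed

\subsection{Proof of \Cref{thm:id}}\label{apx:id}

We begin with a continuity fact, which we will also use for estimation.

\begin{lemma}\label{lem:cont}
Let $(K_v)$ be a continuous model, and let $K^n_v$ be measurable kernels that converge to $K_v$ in $W$, uniformly in the parents.
Then the joint distributions converge in $W$. The same holds under any hard intervention, uniformly in its value.
\end{lemma}
\begin{proof}
Order the vertices topologically. Let $g$ be a continuous function of the intervention value and the variables up to $v$, and let $K_vg$ be the result of integrating out $\xb^v$.
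Then $K_vg$ is continuous and $K^n_vg\to K_vg$ uniformly. This is immediate for Lipschitz $g$, and follows in general by uniform approximation.
Kernels contract the supremum norm, so we can integrate out the variables in reverse order.
Hence the expectation of each continuous function converges, uniformly in the intervention value.
Finally, the $1$-Lipschitz functions with values in $[0,1]$ form a compact set, so the convergence is uniform over them.
\end{proof}

\paragraph{Comparing two models.}
Let $\Mc$ and $\Mc'$ be continuous models on any directed acyclic graph, with the same observational distribution. Write $\Eb$ and $\Eb'$ for their expectations.
Number the vertices in topological order.
Suppose they are split into two sets $L$ and $R$, so that each hidden vertex is on the same side as all of its children.

Among the first $j$ variables, let $o_j$ be the observed ones, and let $\ell_j$ and $\rho_j$ be the hidden ones in $L$ and $R$. Put $s_j=(o_j,\rho_j)$.
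The kernel of $j\in L$ reads only $(o_{j-1},\ell_{j-1})$, and the kernel of $j\in R$ reads only $s_{j-1}$. In both models,
\begin{equation}\label{eqn:ci}
(\ell_{j-1},\xb^j)\perp\rho_{j-1}\mid o_{j-1}\ \text{ if }j\in L,
\qquad
(\rho_{j-1},\xb^j)\perp\ell_{j-1}\mid o_{j-1}\ \text{ if }j\in R.
\end{equation}
This follows by induction. The statement $\ell_{j-1}\perp\rho_{j-1}\mid o_{j-1}$ gives \Cref{eqn:ci} by contraction, and \Cref{eqn:ci} gives $\ell_j\perp\rho_j\mid o_j$ by weak union.

A \textit{contrast of level $j$} is a function of $o_j$ of the form
\[
H=\Eb[h(o_j,\ell_j)\mid o_j]-\Eb'[h'(o_j,\ell_j)\mid o_j],
\]
with $h$ and $h'$ continuous. It is defined almost surely under the common distribution of $o_j$.
If $j$ is observed, let $H_\xi$ be the contrast of level $j-1$ obtained by substituting $\xb^j=\xi$ in $h$ and $h'$ and conditioning on $o_{j-1}$.
Call a value of $s_j$ \textit{$R$-feasible} if it satisfies the support condition of $\Mc$ at every $v\in R$ with $v\le j$.
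Below, $K_j$ and ``a.s.'' refer to $\Mc$.

\begin{lemma}\label{lem:sign}
Let $F$ be a compact set of $R$-feasible values of $s_j$, and let $U\supseteq F$ be open.
Let $O$ be an open set of values of $o_j$ that is contained in the projection of $F$.
Suppose a contrast $H$ of level $j$ satisfies $H\le0$ a.s.\ on $\{s_j\in U\}$. Then
\begin{enumerate}
\item[(i)] $H\le0$ a.s.\ on $\{o_j\in O\}$;
\item[(ii)] if $j\in R$ is observed, then for every $\xi$, $H_\xi\le0$ a.s.\ on $\{(o_{j-1},\xi)\in O\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the spaces are single points and the claim is trivial.

\textit{Case 1: $j\in L$ is hidden.}
Here $s_j=s_{j-1}$. Integrating $\xb^j$ out of $h$ and $h'$, each against its own kernel, writes $H$ as a contrast of level $j-1$. The induction hypothesis applies.

\textit{Case 2: $j\in R$ is hidden.}
Here $H$ is already a contrast of level $j-1$. Let
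\[
U_0=\big\{s:K_j(\{\xi:(s,\xi)\in U\}\mid s)>0\big\}.
\]
This set is open by the portmanteau theorem. By feasibility it contains the projection $F_0$ of $F$ to $s_{j-1}$.
Conditioning the null event $\{H>0,\ s_j\in U\}$ on $s_{j-1}$ shows that $H\le0$ a.s.\ on $\{s_{j-1}\in U_0\}$.
Apply the induction hypothesis to $F_0$, $U_0$ and $O$.

In the remaining cases $j$ is observed. Fix a value $\xi$ of $\xb^j$, and let $F_\xi$ and $O_\xi$ be the sections of $F$ and $O$ at $\xi$.
Then $F_\xi$ is compact and $R$-feasible, and its projection contains the open set $O_\xi$.
By the tube lemma there are open sets $U_0\supseteq F_\xi$ and $J\ni\xi$ with $U_0\times J\subseteq U$.

\textit{Case 3: $j\in L$ is observed.}
Let $\chi\ge0$ be a continuous function of $\xb^j$ that vanishes outside $J$. Since the observational distributions agree,
\[
\bar H:=\Eb[H\chi\mid o_{j-1}]=\Eb[h\chi\mid o_{j-1}]-\Eb'[h'\chi\mid o_{j-1}].
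\]
Integrating out $\xb^j$ as in Case 1 shows that $\bar H$ is a contrast of level $j-1$.
By \Cref{eqn:ci}, $\bar H=\Eb[H\chi\mid s_{j-1}]$.
On $\{s_{j-1}\in U_0\}$ we have $H\chi\le0$ a.s., and so $\bar H\le0$ a.s.
By induction, $\bar H\le0$ a.s.\ on $\{o_{j-1}\in O_\xi\}$.

Thus $\Eb[H\,\Ib(o_{j-1}\in E)\,\chi]\le0$ for all Borel $E\subseteq O_\xi$ and all such $\chi$.
By regularity and a monotone class argument, $H$ has nonpositive integral over every Borel subset of $O_\xi\times J$.
So $H\le0$ a.s.\ on this open box.
As $\xi$ varies the boxes cover $O$, and countably many suffice. This proves (i).

\textit{Case 4: $j\in R$ is observed.}
Let $\eta>0$. By uniform continuity there is an open $J_\eta$, with $\xi\in J_\eta\subseteq J$, such that replacing $\xb^j\in J_\eta$ by $\xi$ changes each of $h$ and $h'$ by at most $\eta/2$.
By \Cref{eqn:ci}, conditioning on $o_j$ in place of $o_{j-1}$ does not change $H_\xi$. Hence
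\begin{equation}\label{eqn:close}
|H-H_\xi|\le\eta\quad\text{a.s.\ on }\{\xb^j\in J_\eta\}.
\end{equation}
The event $\{H_\xi>\eta,\ s_{j-1}\in U_0,\ \xb^j\in J_\eta\}$ is therefore null.
Conditioning on $s_{j-1}$ gives $H_\xi\le\eta$ a.s.\ on $\{s_{j-1}\in U_\eta\}$, where
\[
U_\eta=\{s\in U_0:K_j(J_\eta\mid s)>0\}.
\]
This set is open, and it contains $F_\xi$ by feasibility.
Since $H_\xi-\eta$ is a contrast of level $j-1$, induction gives $H_\xi\le\eta$ a.s.\ on $\{o_{j-1}\in O_\xi\}$.
Letting $\eta\to0$ proves (ii).
By (ii) and \Cref{eqn:close}, $H\le\eta$ a.s.\ on $O_\xi\times J_\eta$.
For each $\eta$, countably many such boxes cover $O$. This proves (i).
\end{proof}

\paragraph{Districts and fixing.}
We return to the models of \Cref{thm:id}.
For $T\subseteq\Vc_\obs$, let $\Gc_T$ be the subgraph induced by $T$ and by those hidden vertices that have a directed path to $T$ through hidden vertices only.
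If we intervene on $\Vc_\obs\setminus T$, the variables of $\Gc_T$ form a continuous model.
Let $Q_T$ be the resulting distribution of $\xb^T$ under $\Mc$, as a function of the intervention value. Define $Q'_T$ likewise for $\Mc'$.

The \textit{components} of $\Gc_T$ are its connected components when we keep only the edges out of hidden vertices. Their observed parts are the \textit{districts} of $T$.
These are the usual districts of the latent projection restricted to $T$.
Indeed, the vertices of $T$ reached from one hidden vertex through hidden vertices form a nonempty bidirected clique, and those reached from a hidden child form a subset of it.
The component whose observed part is $D$ has the same vertices as $\Gc_D$.

A vertex $v\in T$ is \textit{fixable} if no other vertex of its district is a descendant of $v$ in $\Gc_T$.
Let $Y^*$ consist of the outcome vertices, and of the observed vertices with a directed path to them that contains no treatment vertex.
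We use the following consequence of the completeness of the ID algorithm \citep{Shpitser,Huang}, in the form given by \citet[Theorem 48]{RERS}.

\begin{quote}
If the effect is identified by do-calculus, then each district of $Y^*$ can be obtained from $\Vc_\obs$ by deleting vertices one at a time, each fixable in the current set.
\end{quote}

\noindent This is a statement about the graph alone. The next two lemmas carry it over to our kernels.

\begin{lemma}\label{lem:fix}
If $Q_T=Q'_T$ and $v\in T$ is fixable, then $Q_{T\setminus v}=Q'_{T\setminus v}$.
\end{lemma}
\begin{proof}
Fix a value of the variables in $\Vc_\obs\setminus T$. The two intervened models on $\Gc_T$ have the same observational distribution.
Let $R$ be the component of $v$, and let $L$ be the remaining vertices.
Every proper descendant of $v$ lies in $L$. For observed descendants this is the definition of fixability, and a hidden descendant in $R$ would lead to an observed one in $R$.
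Choose a topological order that lists all non-descendants of $v$ first, followed by $v$ at position $j$.

Let $g$ be a continuous function of $\xb^{T\setminus v}$.
Integrate out all variables after $j$, obtaining $h$ under $\Mc$ and $h'$ under $\Mc'$.
These variables lie in $L$, so $h$ and $h'$ are continuous functions of $(o_j,\ell_j)$. Their contrast is
\[
H=\Eb[g\mid o_j]-\Eb'[g\mid o_j]=0\quad\text{a.s.}
\]
Take the closed set in \Cref{asm:pos}, keep the configurations that have the fixed value on $\Vc_\obs\setminus T$, and project to $s_j$.
This gives a compact $R$-feasible set $F$ that projects onto all values of $o_j$.
Apply \Cref{lem:sign}(ii), with $U$ and $O$ the whole spaces. For every $\xi$,
\[
0\ge\Eb H_\xi=\Eb[g;\rmdo(\xb^v=\xi)]-\Eb'[g;\rmdo(\xb^v=\xi)].
\]
Replacing $g$ by $-g$ gives equality.
\end{proof}

\begin{lemma}\label{lem:merge}
If $Q_D=Q'_D$ for every district $D$ of $T$, then $Q_T=Q'_T$.
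\end{lemma}
\begin{proof}
Fix a value of the variables in $\Vc_\obs\setminus T$.
For each $v\in T$, partition its state space into finitely many Borel cells of diameter at most $\eta$, and choose a representative in each cell.
Round both models as follows: whenever a kernel reads an observed parent in a different component, give it the representative of that parent's cell.

Let $c=\prod_{v\in T}c_v$ be a product of cells, with representatives $\xi^T$.
On configurations consistent with $c$, all inputs passed between components are constant.
So the iterated integral for the probability of $c$ in the rounded version of $\Mc$ factors as
\[
\prod_DQ_D\Big(\prod_{v\in D}c_v\ \Big|\ \xi^{T\setminus D}\Big).
\]
The same holds for $\Mc'$. The two rounded distributions of $\xb^T$ thus agree on every $c$, and are within $\eta$ in $W$.
As $\eta\to0$, the rounded kernels converge uniformly to the original ones. The result follows from \Cref{lem:cont}.
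\end{proof}

We can now finish. By hypothesis $Q_{\Vc_\obs}=Q'_{\Vc_\obs}$.
Repeated use of \Cref{lem:fix} gives $Q_D=Q'_D$ for every district $D$ of $Y^*$, and \Cref{lem:merge} gives $Q_{Y^*}=Q'_{Y^*}$.
Every observed parent of a vertex of $\Gc_{Y^*}$ is either in $Y^*$ or a treatment.
So $\pr(\yb;\rmdo(\ab_\star))$ is a marginal of $Q_{Y^*}$, and it is the same in both models. \qed

\subsection{Proof of \Cref{thm:estimate}}\label{apx:estimate}

Let $P$ be the true observational distribution, and let $\Phi$ map the noise of all vertices to the observed variables. The map $\Phi$ is equivariant.
Let $C_0$ be an integer with $\delta(k)\le C_0r_k$ for all $k$. The estimator will not depend on $C_0$.

\paragraph{Step 1: distant noise has little influence.}
Consider any GCM with $\delta\le Cr$. Let $e_v(k)$ be the expected distance between the values of $\xb^v$ generated from $\epsb$ and from $\epsb^{(k)}$.
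Put $\gamma_m=\min_{\omega\in B_m}w_\omega/m$, so that $d(\xb,\xb')<\gamma_m$ implies $\xb\sim_m\xb'$.
For such a pair, the triangle inequality through $\f^v(\xb',\epsb^{v,(m)})$ gives
\[
\Eb\,d\big(\f^v(\xb,\epsb^v),\f^v(\xb',\epsb^v)\big)\le2\delta(m).
\]
The two values of the parents of $v$ are independent of the noise at $v$ and of its resampling. By Markov's inequality, for all $m$,
\[
e_v(k)\le Cr_k+2Cr_m+\gamma_m^{-1}\sum_{u\in\pa(v)}e_u(k).
\]
Let $k\to\infty$ and then $m\to\infty$, and proceed in topological order. We find that
\[
\eta_C(k):=\sup\ \Eb\,d\big(\Phi(\epsb),\Phi(\epsb^{(k)})\big)\xrightarrow{k\to\infty}0,
\]
where the supremum is over GCMs with $\delta\le Cr$.

\paragraph{Step 2: extracting a nearly independent sample.}
Choose $k_i$ with $\eta_i(k_i)+\sum_{\omega\notin B_{k_i}}w_\omega\le2^{-i}$.
Choose index transforms $\psi_i$ so that the sets $\psi_i(B_{k_i})$ are pairwise disjoint.
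This can be done recursively, by applying \Cref{asm:mix} to the union of $B_{k_i}$ and the sets already chosen.
Let $Z_i$ equal $\psi_i^{-1}(\xb^{\Vc_\obs})$ on $B_{k_i}$, and a fixed default value elsewhere.

Let $\tilde\epsb_i$ equal $\psi_i^{-1}(\epsb)$ on $B_{k_i}$ and fresh noise elsewhere, and put $\tilde Z_i=\Phi(\tilde\epsb_i)$.
By disjointness, the $\tilde Z_i$ are i.i.d.\ with distribution $P$.
The pair $(\psi_i^{-1}(\epsb),\tilde\epsb_i)$ is distributed as $(\epsb,\epsb^{(k_i)})$. So, by equivariance,
\begin{equation}\label{eqn:couple}
\Eb\,d(Z_i,\tilde Z_i)\le2^{-i}\quad\text{for all }i\ge C_0.
\end{equation}

Let $g_1,g_2,\ldots$ be dense among the $1$-Lipschitz functions of the observed variables with values in $[0,1]$.
Then $\Lambda(P,Q)=\sum_l2^{-l}|Pg_l-Qg_l|$ metrizes weak convergence.
Let $\hat P_m$ and $\tilde P_m$ be the empirical distributions of $Z_{1:m}$ and $\tilde Z_{1:m}$.
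We have $\Eb\Lambda(\tilde P_m,P)\le m^{-1/2}$, and changing one $\tilde Z_i$ changes $\Lambda(\tilde P_m,P)$ by at most $1/m$. McDiarmid's inequality gives
\[
\Prob\big(\Lambda(\tilde P_m,P)>m^{-1/2}+\tfrac12m^{-1/3}\big)\le\exp(-\tfrac12m^{1/3}).
\]
Also $m\Lambda(\hat P_m,\tilde P_m)\le\sqrt m+\sum_{i>\sqrt m}d(Z_i,\tilde Z_i)$.
By \Cref{eqn:couple}, for large $m$ the last sum exceeds one with probability at most $2^{1-\sqrt m}$. Therefore
\begin{equation}\label{eqn:summable}
\sum_m\Prob\big(\Lambda(\hat P_m,P)>m^{-1/3}\big)<\infty.
\end{equation}

The measure $\hat P_m$ depends on the data at a finite set of sites $E_m$.
By \Cref{asm:win}, there are index transforms $\tau_m$ and integers $n_1<n_2<\cdots$ with $\tau_m(E_m)\subseteq A_{n_m}$.
From now on, compute $\hat P_m$ from $\tau_m^{-1}(\xb^{\Vc_\obs})$.
It then uses only data in $A_{n_m}$, and its distribution is unchanged.
By \Cref{eqn:summable} and the Borel--Cantelli lemma, almost surely $\Lambda(\hat P_m,P)\le m^{-1/3}$ for all large $m$.

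\paragraph{Step 3: fitting a model.}
Enumerate the possible choices of hidden alphabets.
Let $\Kc_C$ be the set of families of kernels that use one of the first $C$ choices and satisfy
\[
W\big(K_v(\cdot\mid\xb),K_v(\cdot\mid\xb')\big)\le Cr_k\quad\text{for all $v$, all $k$ and all }\xb\sim_k\xb'.
\]
These conditions are closed under uniform limits and imply equicontinuity.
By the Arzel\`a--Ascoli theorem, $\Kc_C$ is a compact set of continuous models in the uniform metric.
The sets $\Kc_C$ increase with $C$. After enlarging $C_0$, the true model lies in $\Kc_{C_0}$.

Fix a dense sequence in each $\Kc_C$, and write $P_\Mc$ for the observational distribution of $\Mc$.
At stage $m$, find the least $C\le m$ whose sequence contains a model with
\[
\Lambda(P_\Mc,\hat P_m)<2m^{-1/3},
\]
and select the first such model. If there is none, select a fixed default.
This rule is measurable. Report the selected model as $\hat\Mc_n$ for $n_m\le n<n_{m+1}$, and the default for $n<n_1$.

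Work on the almost sure event from Step 2.
By density and \Cref{lem:cont}, for all large $m$ some model in the sequence for $\Kc_{C_0}$ passes the test.
Hence $\hat\Mc_n\in\Kc_{C_0}$ for all large $n$, and $P_{\hat\Mc_n}\to P$.

\paragraph{Step 4: convergence of the effects.}
Every subsequence of $\hat\Mc_n$ has a further subsequence that converges to some $\Mc'\in\Kc_{C_0}$.
By \Cref{lem:cont}, $P_{\Mc'}=P$, and along this subsequence the fitted effects converge to those of $\Mc'$, uniformly in $\ab_\star$.
By \Cref{thm:id}, every identified effect of $\Mc'$ equals the true one. So the whole sequence converges. \qed

\subsection{Proof of \Cref{thm:noise}}\label{apx:noise}

We average along a random walk on the group, a classical device \citep{Oseledets}.
Let $\Gamma$ be the countable group generated by the $\phi_n$ of \Cref{asm:mix}.
The observational distribution of a GCM is ergodic under any countable group that satisfies the mixing condition \citep[Proposition 2]{WB}. So $P$ is ergodic under $\Gamma$.

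Let $\mu$ be a distribution on $\Gamma$ with full support, and put $\mathsf Tg=\sum_\phi\mu(\phi)\,g\circ\phi$.
This operator contracts $L^1(P)$ and $L^\infty(P)$ and preserves means.
By the Dunford--Schwartz ergodic theorem \citep[Section VIII.6]{DS}, for bounded $g$ the averages $m^{-1}\sum_{j<m}\mathsf T^jg$ converge a.s.\ to a bounded $h$ with $\mathsf Th=h$ and $Ph=Pg$.
The identity $\|h\|_2^2=\sum_\phi\mu(\phi)\langle h\circ\phi,h\rangle$ forces $h\circ\phi=h$ a.s.\ for every $\phi\in\Gamma$. By ergodicity, $h=Pg$.

These averages have the form $\sum_\phi\nu_m(\phi)\,g(\phi(\xb^{\Vc_\obs}))$, for distributions $\nu_m$ on $\Gamma$.
Condition $\nu_m$ on a finite set of mass greater than $1-1/m$, and replace $\phi(\xb^{\Vc_\obs})$ by a default value outside $B_m$.
This changes the average of each $g_l$ by $o(1)$.
We obtain measures $\hat P_m$, each depending on finitely many sites, with $\hat P_m\to P$ a.s.

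The true model lies in the known compact class $\Kc_1$.
From a dense sequence in $\Kc_1$, select the first model that minimizes $\Lambda(P_\Mc,\hat P_m)$ to within $1/m$.
Report it for $n_m\le n<n_{m+1}$, where the $n_m$ increase and $A_{n_m}$ contains the sites it needs.
Then $P_{\hat\Mc_n}\to P$ a.s., and Step 4 of \Cref{apx:estimate} applies. \qed

\subsection{Proof of \Cref{thm:norate}}\label{apx:norate}

\paragraph{Null models.}
A \textit{null model} $\Nc=(b,\alpha)$ is given by two measurable equivariant maps with binary outputs.
The hidden variable is $u_\omega=(\epsilon^u_\omega,b(\epsb^u)_\omega)$, where the $\epsilon^u_\omega$ are fair bits.
The covariate $\xb$ copies the first coordinate of $\ub$, so the second coordinate is $b_\omega=b(\xb)_\omega$.
The treatment is $\ab=\alpha(\xb,\epsb^a)$, where each $\epsilon^a_\omega$ is a sequence of independent uniform variables.
The outcome $y_\omega$ is the second coordinate of $u_\omega$, flipped independently with probability $0.1$.
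Thus $\theta=0.1+0.8\,\Prob(b_0=1)$.

Call $\alpha$ \textit{positive} if, for every $\xb$, it gives every finite pattern positive probability.
In that case \Cref{asm:pos} holds. Take the configurations in which $\ub$ is in the support of its distribution, $\xb$ is its first coordinate, and $\ab$ and $\yb$ are arbitrary.

Call $\Nc$ \textit{tame} if $b$ and $\alpha$ have finite range, $\alpha$ is positive, and $\alpha$ reads only finitely many of the uniform variables at each site. Put
\[
\Delta(\Nc,\Nc')=\Prob(b_0\ne b'_0)+\sup_\xb\Prob\big(\alpha(\xb,\epsb^a)_0\ne\alpha'(\xb,\epsb^a)_0\big).
\]
On a finite window $A$, the observational distributions of $\Nc$ and $\Nc'$ differ by at most $|A|\Delta(\Nc,\Nc')$ in total variation.

\begin{lemma}\label{lem:mimic}
Let $\Nc$ be tame and $\eta>0$.
There is a GCM $\Mc$ with finite interference, pattern positivity and $\theta=0.9$ that has the following property.
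For every finite $A$ and $\zeta>0$, there is a tame $\Nc'$ with $\Delta(\Nc,\Nc')\le\eta$ whose observational distribution on $A$ is within $\zeta$ of that of $\Mc$ in total variation.
\end{lemma}

\begin{proof}
For $k\ge2$, call $\omega$ a \textit{slot} of a binary sequence if its entries on $[\omega-k-1,\omega+k]$ read
\[
0^k\,1\,{*}\,1^k,
\]
where $*$ is the arbitrary entry at $\omega$.
Two such words cannot overlap. In an overlap, a proper suffix of one would be a prefix of the other. It would end in $1$, so it would begin with $0^k$. But $0^k$ occurs only at the start of the word.

It follows that overwriting the entries at the slots does not change the set of slots.
Every old slot remains a slot. The word of a new slot would then be disjoint from all the old words, and so would have been present already.

Since $\alpha$ is positive and has finite range, $\Prob(\alpha_\omega=1\mid\xb)$ is bounded below, and well-separated entries are independent given $\xb$.
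So $k$ given consecutive entries are all zero with vanishing probability as $k\to\infty$, uniformly in $\xb$. Choose $k$ with
\begin{equation}\label{eqn:k}
2^{-k}+\sup_\xb\Prob\big(0\text{ is a slot of }\alpha(\xb,\epsb^a)\big)\le\eta.
\end{equation}
Given a binary sequence $\mathbf t$, put $\pi_\omega=t_\omega t_{\omega+1}\cdots t_{\omega+k-1}$, and consider this recipe:
\begin{equation}\label{eqn:recipe}
\begin{gathered}
\ab\text{ is }\alpha(\xb,\epsb^a)\text{ with each slot }\omega\text{ overwritten by }\pi_\omega,\\
y_\omega\text{ is }\max(b_\omega,\pi_\omega)\text{, flipped independently with probability }0.1.
\end{gathered}
\end{equation}

\textit{The model $\Mc$.}
Generate $\ub$ and $\xb$ as in $\Nc$.
To generate $\ab$, draw $\alpha(\xb,\epsb^a)$ and overwrite each slot with an independent $\mathrm{Bernoulli}(2^{-k})$ bit.
The mechanism for $\yb$ builds $\mathbf t$ from $\ab$ and its own noise.
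At each slot $\omega$ of $\ab$, it draws $(t_\omega,\ldots,t_{\omega+k-1})$ uniformly from the words whose product is $a_\omega$. These blocks are disjoint.
It fills the other sites with fair bits, and outputs $\yb$ as in \Cref{eqn:recipe}.

This is a GCM with finite interference. It has pattern positivity, since with positive probability the overwriting changes nothing on a given finite set.
Site $0$ is a slot of $\ab_\star$ and $a_{\star0}=1$. So $\pi_0=1$ under the intervention, and $\theta=0.9$.

Without intervention, and given $\xb$ and $\alpha(\xb,\epsb^a)$, each block is all ones with probability $2^{-k}$ and is otherwise uniform on the remaining words.
So $\mathbf t$ consists of i.i.d.\ fair bits, and $a_\omega=\pi_\omega$ at every slot.
The observational distribution of $\Mc$ is therefore that of \Cref{eqn:recipe}, with $\mathbf t$ an independent sequence of fair bits.

\textit{The model $\Nc'$.}
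Now use \Cref{eqn:recipe} with $t_\omega=x_{\omega+\lambda}$, for an integer $\lambda$.
This is a null model of finite range, with $b'=\max(b,\pi)$.
The output of the recipe on $A$ reads $\xb$ and $\mathbf t$ only on a finite set $A'$, which does not depend on $\lambda$.
Choose $\lambda$ so that $A'$ and $A'+\lambda$ are disjoint. The distribution on $A$ is then exactly that of $\Mc$.

Finally, use a new uniform variable at each site to skip the overwriting there, with a positive probability of at most $\zeta/|A|$.
This makes the model tame, and changes the distribution on $A$ by at most $\zeta$.
The result $\Nc'$ satisfies $\Delta(\Nc,\Nc')\le\eta$ by \Cref{eqn:k}.
\end{proof}

\paragraph{The diagonal argument.}
Let $\Nc_0$ have $b=0$ and i.i.d.\ fair treatments. Put $\eta_1=1/8$ and $n_0=0$. For $j=1,2,\ldots$, proceed as follows.
\begin{enumerate}
\item Apply \Cref{lem:mimic} to $\Nc_{j-1}$ and $\eta_j$, obtaining $\Mc_j$.
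\item By consistency at $\Mc_j$, choose $n_j>n_{j-1}$ with $\Prob_{\Mc_j}(q_{n_j}>0.8)\ge1-1/j$.
\item Let $\Nc_j=(b^j,\alpha^j)$ be the tame model given by the lemma for $A=A_{n_j}$ and $\zeta=1/j$.
\item Let $c_j>0$ be the least probability that $\alpha^j$ gives to a pattern on $[-j,j]$, over all $\xb$. Choose $0<\eta_{j+1}\le\eta_j/2$ with $2\eta_{j+1}|A_{n_j}|\le1/j$ and $2\eta_{j+1}(2j+1)<c_j$.
\end{enumerate}
Define $\Nc_\infty$ by $b=\liminf_jb^j$ and $\alpha=\liminf_j\alpha^j$, site by site. These maps are measurable and equivariant. A union bound gives
\[
\Delta(\Nc_j,\Nc_\infty)\le\sum_{i>j}\eta_i\le2\eta_{j+1}.
\]
The profiles satisfy $\delta_{\Nc_\infty}(k)\le\delta_{\Nc_j}(k)+4\eta_{j+1}$ for every $j$, so the interference of $\Nc_\infty$ fades.
By step 4, $\alpha$ is positive, so \Cref{asm:pos} holds.
Comparison with $\Nc_0$ gives $\Prob(b_0=1)\le1/4$, so $\theta\le0.3$.
By steps 2--4, $\Prob_{\Nc_\infty}(q_{n_j}>0.8)\ge1-3/j$ for every $j$. \qed

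\subsection{Proof of \Cref{thm:nopos}}\label{apx:nopos}

Let $\xb$ consist of fair bits, copied from the first coordinate of $\ub$ as in \Cref{apx:norate}.
For $j\ge1$, let $I_j(\omega)$ indicate that $\xb$ is all ones on $[\omega+j,\omega+3j-1]$. This has probability $4^{-j}$.
Let the second coordinate of $u_\omega$ be $b_\omega=\Ib(I_j(\omega)=0\text{ for all }j)$, so that $\Prob(b_0=1)\ge2/3$.
Given $\xb$, draw independently
\[
a_\omega\sim\mathrm{Bernoulli}\Big(\sum_{j\ge1}4^{-j}I_j(\omega)\Big).
\]
In model $c\in\{0,1\}$, let $y_\omega$ be $c\,a_\omega b_\omega$, flipped independently with probability $0.1$.
Changing the parents and resampling the noise beyond distance $t$ from a site alters its value with probability $O(4^{-t/3})$. So interference decays exponentially.

If $b_\omega=1$, the success probability of $a_\omega$ is zero. Hence $a_\omega b_\omega=0$ a.s., and the two models have the same observational distribution.

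To check pattern positivity, fix a pattern on $[-n,n]$.
With positive probability, $\xb$ matches it and is all ones on $[n+1,7n+2]$.
On this event $I_{2n+1}(\omega)=1$ for all $|\omega|\le n$, so every pattern of $\ab$ and $\yb$ on $[-n,n]$ has positive conditional probability.

Under $\rmdo(\ab=\mathbf 1)$, we have $\Prob(y_0=1)=0.1+0.8\,c\,\Prob(b_0=1)$. This is $0.1$ for $c=0$, and exceeds $0.6$ for $c=1$. \qed

\end{document}
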